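# Patch-level Routing in Mixture-of-Experts is Provably Compute-efficient: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A patch-level mixture-of-experts (pMoE) scores the $n$ patches of an input with cheap routers and evaluates each expert on only $l$ of them. The existing analysis of its efficiency compares two upper bounds, so it does not determine how much routing saves over a well-trained dense network. We determine the saving for one-pass training when the label is carried by one patch hidden among Gaussian patches. Let $\rho\in(0,1]$ be the correlation between two occurrences of that patch. The optimal training compute of dense networks is $n^{2+o(1)}$. That of pMoE with $n^{o(1)}$ experts is $n^{1+\theta+o(1)}$, where $\theta=2/(1+\sqrt{1+8\rho})$. The compute-optimal exponents of the sample size, the model size and $l$ are unique, and we give them in closed form. Our lower bound is unconditional and covers arbitrary experts, nonlinear routers and update rules. It is attained by a two-layer ReLU expert and a linear router, trained with normalized gradient steps and random restarts. For noiseless patterns the optimal saving is $n^{1/2+o(1)}$, however many experts are allowed.

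## 1. Introduction

Mixture-of-experts (MoE) lowers the cost of a large network by applying each of its parts to only some of the data (Shazeer et al., 2017). In patch-level MoE (pMoE), each of $k$ experts has a router that selects $l$ of the $n$ input patches (Riquelme et al., 2021; Zhou et al., 2022).

Chowdhury et al. (2023) asked how much computation pMoE saves over its single-expert counterpart, a convolutional neural network (CNN). Their guarantees for the two models differ by a factor of up to $(n/l)^5$. As they point out, this is a comparison of sufficient conditions. Their joint-training result also assumes that the router learns to select the class-discriminative patch. This leaves out an important cost, because an untrained router usually discards the only patch from which anything can be learned. We therefore study the following question:

> *When both models are trained from scratch in the best possible way, by what factor does routing reduce the training compute?*

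We consider binary classification with one class-discriminative patch and Gaussian class-irrelevant patches. As in Chowdhury et al. (2023), each sample is used once, a router parameter is charged for $n$ patches, and an expert parameter is charged for $l$. We obtain three results.

**1. The exact exponent of the saving.** Dense networks need compute $n^{2+o(1)}$, while pMoE with $n^{o(1)}$ experts needs $n^{1+\theta+o(1)}$. Both exponents are attained. To our knowledge, this is the first tight, algorithm-independent determination of the training compute saved by routing.

**2. A compute-optimal scaling law.** Every compute-optimal pMoE uses $n^{\theta}$ samples, $n^{\beta}$ parameters and $n^{1-\beta}$ patches per expert, up to factors $n^{o(1)}$. Here $\beta=(1+\theta)/(4-2\theta)$. In particular, making $l$ too small wastes compute.

**3. A lower bound for adaptive routing.** We prove a memory–sample tradeoff for learners whose own state decides which patches they see. It covers joint training, separate training and dense-to-sparse schedules.

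## 2. Related Works

**Theory of MoE and patch selection.** Karp et al. (2021) separate CNNs from kernels on data with a localized signal. Chen et al. (2022) analyze sample-wise MoE, and Chowdhury et al. (2023) analyze pMoE. Oymak et al. (2023) and Barnfield et al. (2025) show that a few gradient steps let softmax attention find informative tokens. These works compare particular architectures or algorithms. Baykal et al. (2022) use locality-sensitive hashing as a router to reduce the cost of a forward pass. Ghosh et al. (2026) show that sparse routing does not improve minimax estimation rates. Our subject is the least total cost of training.

**Streaming lower bounds.** The closest lower bounds concern the *needle problem*, in which a rare item recurs in a random stream (Lovett & Zhang, 2023; Braverman et al., 2024), and its planted variants (Garg et al., 2026). Our bound for dense networks is a Gaussian version of these results and of multiparty disjointness bounds (Jayram, 2009), and we do not claim it as new. In those problems the rate of the rare item is fixed. A router changes this rate adaptively, by an amount that depends on the unknown pattern. We use the telescoping of conditional information from Braverman et al. (2020, 2024) as one step in handling this.

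**Locality-sensitive filters.** Our algorithm uses the fact that correlated vectors tend to pass the same random filter (Dubiner, 2010; Becker et al., 2016). Hypercontractivity is the standard tool for limiting this effect in nearest-neighbor search (Motwani et al., 2006; Andoni et al., 2017). We combine it with a streaming argument to cover arbitrary learners.

## 3. Problem Formulation

An input $x=(x^{(1)},\dots,x^{(n)})$ consists of $n$ patches in $\mathbb R^d$ and has a label $y\in\{\pm1\}$. The learner receives $N$ independent samples, one at a time.

### 3.1 Neural Network Models

Our upper bounds use one expert with $m$ neurons $v_1,\dots,v_m$ and a router $w$. Let $J$ index the $l$ largest scores $\langle w,x^{(j)}\rangle$. With $\tau=4\sqrt{\log n}$, define

$$
f(x)=\sum_{j\in J}G_j\,h(x^{(j)}),\qquad
G_j=\frac{e^{\langle w,x^{(j)}\rangle}}{\sum_{i\in J}e^{\langle w,x^{(i)}\rangle}},\qquad
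h(z)=\frac1{md}\sum_{r=1}^m\mathrm{ReLU}(\langle v_r,z\rangle-\tau). \tag{1}
$$

The network predicts $+1$ exactly when $f(x)>0$. The **CNN** is the case $l=n$, $w=0$.

### 3.2 Training Algorithms

**(I) Gradient training with restarts.** Given a batch size $B$, define $t_0$ by $\mathbb P[\mathcal N(0,1)>t_0]=1/(8Bl)$, and let $\sigma=\tau/(t_0\sqrt d)$. A *normalized step* replaces a weight vector by the unit vector along its negative gradient for the logistic loss. If that gradient is zero, the vector is set to zero.

> **Algorithm 1.** Repeat the following round.
>
> 1. Draw $w$ uniformly from the unit sphere, and draw $v_r\sim\mathcal N(0,\sigma^2I)$ independently.
> 2. On a fresh batch, take a normalized step in every $v_r$.
> 3. On a second fresh batch, take a normalized step in every $v_r$ and in $w$ simultaneously. Stop if, before this update, some routed patch $z$ of the batch had $\langle v_r,z\rangle\ge\tau+1$ for some $r$.
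>
> For the CNN, $w$ stays zero throughout.

**(II) General one-pass learners.** Our lower bounds apply to the following class. The learner has a state $U_t$ of $S$ bits. The *router state* $M_t$ is an $R$-bit function of $U_{t-1}$, where $1\le k\le R\le S$. Sample $t$ is processed as follows.

1. $M_t$ determines $k$ score functions $\mathbb R^d\to\mathbb R$. Each selects its $l_t$ highest-scoring patches, with ties broken by the first coordinate.
2. The routers compute an $R$-bit summary $D_t$ from $M_t$ and the entire sample.
3. $U_t$ is a randomized function of $U_{t-1}$, the label, $D_t$, and the selected patches with their positions.

All these functions are arbitrary measurable maps and may depend on $t$. The schedule $l_1,\dots,l_N\in[n]$ is fixed in advance, and $l$ denotes its average. The final state determines an arbitrary classifier, which may read the whole test input. A learner is **dense** if $l=n$.

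The state includes the weights and any optimizer buffers, so mini-batch training is covered. The summary accommodates router losses and gate normalizations that involve all patches, including the separate-training loss of Chowdhury et al. (2023).

The **training compute** is

$$
\mathcal C=N(nR+lS). \tag{2}
$$

For linear routers and two-layer experts this is the usual count $N(nkd+lmd)$, multiplied by the number of bits per weight. It is the conventional operation count for neural networks. It does not model fast matrix multiplication or hash-table lookups.

## 4. Theoretical Results

### 4.1 Key Findings At-a-glance

**(I) Routing saves a polynomial factor in compute.** Learning starts when two class-discriminative patches meet in one expert. An untrained router makes this cheaper, because a router that selects one such patch is unusually likely to select another.

**(II) The saving depends on the similarity of these patches.** It is $n^{1-\theta+o(1)}$. The exponent $1-\theta$ is about $2\rho$ for small $\rho$ and increases to $1/2$ at $\rho=1$.

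**(III) Routing saves samples at equal compute per sample, but not at equal model size.** With compute $n^{1+o(1)}$ per sample, pMoE needs $n^{\theta+o(1)}$ samples and dense networks need $n^{1-o(1)}$. At a given width $m\le n$, the CNN already has the optimal sample exponent.

### 4.2 Data Model Assumptions and Rationale

Let $\gamma=\mathcal N(0,I_d)$. A pattern $o\sim\gamma$ is drawn once and is unknown to the learner. Labels are uniform.

**Class-irrelevant patches.** If $y=-1$, all patches are independent draws from $\gamma$. We call such patches *background*.

**Class-discriminative patches.** If $y=+1$, one uniformly chosen patch, the *needle*, is instead drawn from

$$
\gamma_o=\mathcal N\big(\sqrt\rho\,o,\,(1-\rho)I_d\big).
$$

The *error* of a learner is its test error, averaged over $o$ and over training.

**Rationale.** Averaged over $o$, a needle has the same law as a background patch. It therefore cannot be recognized without learning. Two needles have correlation $\rho$. At $\rho=1$ the pattern recurs exactly, as in Chowdhury et al. (2023). Their bounds are polynomial in the number of small clusters containing the background, so they do not apply to our Gaussian background. Up to the normalization of the needle, our model is that of Barnfield et al. (2025). Appendix G treats the version with one pattern per class.

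Define

$$
\theta=\frac{2}{1+\sqrt{1+8\rho}},\qquad \beta=\frac{1+\theta}{4-2\theta}.
$$

Both lie in $[1/2,1)$.

### 4.3 Main Theoretical Results

In statements containing $o(1)$, $\rho$ is fixed, $n\to\infty$, and $d\ge\log^4n$. The networks in Theorems 4.1 and 4.2 use only the first $\lceil\log^4n\rceil$ coordinates of each patch, and $O(\log n)$ bits per weight.

#### 4.3.1 Generalization Guarantees of pMoE and CNN

**Theorem 4.1 (pMoE).** Let $l=\lceil n^{1-\beta}\rceil$, $B=\lceil n^{2\beta-1}\rceil$ and $m=Bl$. With probability $1-o(1)$, Algorithm 1 stops within $n^{\theta+o(1)}$ samples and compute $n^{1+\theta+o(1)}$, and returns a network with test error $O(n^{-6})$. Its router ranks the needle first in all but an $O(n^{-6})$ fraction of positive inputs.

**Theorem 4.2 (CNN).** Let $B=1$ and $1\le m\le n$. With probability $1-o(1)$, Algorithm 1 for the CNN stops within $n^{1+o(1)}/m$ samples and compute $n^{2+o(1)}$, and returns a network with test error $O(n^{-6})$.

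#### 4.3.2 Lower Bound for All One-pass Learners

Put

$$
q=\min\{1,kl/n\},\qquad \zeta(\lambda)=\frac{1+\lambda}{1+\rho\lambda}-\lambda .
$$

Call $\lambda>0$ *admissible* if $\lambda(1+\rho\lambda)\le1$. In that case $\lambda,\zeta(\lambda)\in[0,1]$.

**Theorem 4.3 (Samples, model size and sparsity).** There is an absolute constant $c>0$ with the following property. For all $n\ge3$, $d\ge1$ and $\rho\in(0,1]$, every learner with error at most $1/4$ satisfies

$$
N\ge\frac{c\,n}{S\log n} \tag{3}
$$

and, for every admissible $\lambda$,

$$
N\ge\frac{c}{\log^2n}\min\left\{\frac nR,\ \Big(\frac nS\Big)^{\lambda}q^{-\zeta(\lambda)}\right\}. \tag{4}
$$

#### 4.3.3 The Optimal Training Compute

**Theorem 4.4 (Exact exponents).** Among learners with error at most $1/4$, the following hold.

(a) The least compute of a dense learner is $n^{2+o(1)}$.

(b) The least compute of a learner with at most $n^{o(1)}$ experts is $n^{1+\theta+o(1)}$.

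(c) Every sequence of learners attaining (b) has

$$
N=n^{\theta+o(1)},\qquad l=n^{1-\beta+o(1)},\qquad S=n^{\beta+o(1)}.
$$

(d) With any number of experts, $\mathcal C\ge n^{3/2-o(1)}$. Hence for $\rho=1$, (b) holds without restricting $k$.

**Table 1.** Compute-optimal designs, up to factors $n^{o(1)}$.

| Model | Compute | Samples | Patches per expert | Width |
|---|---|---|---|---|
| CNN | $n^2$ | $n/m$ | $n$ | any $m\le n$ |
| pMoE | $n^{1+\theta}$ | $n^\theta$ | $n^{1-\beta}$ | $n^\beta$ |
| pMoE, $\rho=3/8$ | $n^{5/3}$ | $n^{2/3}$ | $n^{3/8}$ | $n^{5/8}$ |
| pMoE, $\rho=1$ | $n^{3/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |

## 5. Conclusion

We have determined the exponent of the training compute saved by patch-level routing, including the cost of learning the router, and the design that attains it. Three questions remain open.

- For $\rho<1$ and polynomially many experts, we only locate the optimal exponent between $3/2$ and $1+\theta$.
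- The lower bound does not cover repeated passes over a stored dataset.
- Algorithm 1 uses restarts and normalized steps. We do not know whether plain SGD attains the same exponent.

---

## A. Preliminaries

**Notations.** We write $L=\log n$, and $\lesssim$ hides absolute constants. The standard Gaussian upper tail is $\bar\Phi$. Let $Tg(o)=\int g\,d\gamma_o$. Since $\mathbb E_o\gamma_o=\gamma$, we have $\mathbb E_oTg(o)=\int g\,d\gamma$.

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, it decreases under Markov kernels, and $H$ is a metric. For probability measures, $\mathrm{TV}\le H$ and $H^2\le\min\{2,\mathrm{KL},\chi^2\}$.

**The exponents.** The number $\theta$ solves $2\rho\theta^2+\theta=1$. Hence $\zeta(\theta)=\theta$ and $\theta(1+\rho\theta)=(1+\theta)/2<1$. Set

$$
\eta=2\beta-1=\frac{2\theta-1}{2-\theta},\qquad \alpha=\sqrt{\frac{1-\theta^2}{2-\theta}} .
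$$

Using $\rho=\frac{1-\theta}{2\theta^2}$ and $1-\rho=\frac{(2\theta-1)(1+\theta)}{2\theta^2}$, we obtain

$$
\alpha^2+\eta=\theta,\qquad
\sqrt\rho\,\alpha+\sqrt{(1-\rho)\eta}=\Big(\frac{1-\theta}\theta+\frac{2\theta-1}\theta\Big)\sqrt\beta=\sqrt\beta,\qquad
\zeta'(\theta)=1-\frac1\beta. \tag{5}
$$

The rest of this section sets up the lower bound.

**Positive samples.** We may assume that all training samples are positive. Indeed, with probability $1/2$ the update rule can ignore its input and process a negative sample that it generates itself.

**Filters.** Let $a_t=16\,l_tL/(n-1)$.

- If $ka_t\le1/2$, each router has a *quantile set* of $\gamma$-measure $a_t$, consisting of the points it ranks highest. Let $A_t$ be the union of these $k$ sets, and put $q_t=ka_t$ and $n_t=n-1$.
- Otherwise put $A_t=\mathbb R^d$, $q_t=1$ and $n_t=n$.

The set $A_t$ is determined by $M_t$, and $\gamma(A_t)\le q_t$. The numbers $q_t$ are deterministic. Their average satisfies $\bar q\le\min\{1,64Lq\}$.

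A *simulated step* takes a list of patches and keeps those in $A_t$. It completes them to $n$ patches with independent draws from $\gamma(\cdot\mid A_t^c)$, shuffles uniformly, and feeds the result to the learner.

**Three runs.**

- The *true run* $P_o^*$ is the actual training process.
- The *null run* $Q$ applies simulated steps to independent lists $X_t=(X_{t,1},\dots,X_{t,n_t})\sim\gamma^{\otimes n_t}$. It does not depend on $o$.
- The *planted run* $P_o$ also draws $z_t\sim\gamma_o$. Time $t$ is *marked* if $z_t\in A_t$. At a marked time, $X_{t,1}$ is replaced by $z_t$.

Let $Z=(M_1,\dots,M_N,U_N)$. Its laws in the last two runs are denoted $Q^Z$ and $P_o^Z$.

## B. Proof Sketch

**Step 1 (Upper bound).** With probability about $n^{-\alpha^2}$, a random router selects the needle once every $n^\eta$ samples. The first gradient step then copies a needle into a neuron. In the second batch only needles activate the neurons, so the second step aligns both the expert and the router with $o$.

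**Step 2 (Unrouted needles).** For the lower bound, a needle outside $A_t$ acts only through the summary. This contributes $O(R/n)$ per sample in squared Hellinger distance.

**Step 3 (Routed needles).** We reveal all router states, but reveal the full state only just before each mark. A needle then matters only to the extent that it is remembered at the next mark. After $b$ steps, a typical patch is remembered to an extent of about $S/(bn)+R/n$.

**Step 4 (Correlation).** Under the null run, what is remembered and what is routed are both independent of $o$. Hypercontractivity bounds the chance that one needle is remembered and another is routed.

## C. Proofs of Theorems 4.1, 4.2, 4.3 and 4.4

**Proof of Theorems 4.1 and 4.2.** For the CNN, read $\alpha=0$ below. Fix $o$ as in Appendix D, which excludes probability $o(1)$. Given $o$, the rounds are independent. By Lemma D.2, with probability $1-o(1)$ the algorithm stops within

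$$
K=n^{\alpha^2+o(1)}Bl/m\le n^{1+o(1)}
$$

rounds. All these rounds are typical with probability $1-O(Kn^{-5})$, and Lemma D.1 then gives the test guarantees. We have $N=2BK$, $R=n^{o(1)}$ and $S=mn^{o(1)}$.

For pMoE, (5) gives $N=n^{\theta+o(1)}$. Also $lm=Bl^2=O(n)$, so $\mathcal C=n^{1+\theta+o(1)}$. For the CNN, $N=n^{1+o(1)}/m$ and $\mathcal C=n^{2+o(1)}$. ∎

**Proof of Theorem 4.3.** Suppose that (3) or (4) fails for a sufficiently small $c$. Since $R\le S$, in both cases

$$
NR/n\le c/L. \tag{6}
$$

In particular $\log(2N)\le L$. Let $\mathsf d=\mathbb E_o\mathrm{TV}(P_o^Z,Q^Z)$. We claim that $\mathsf d\le0.01$.

Suppose instead that $\mathsf d>0.01$. The planted and null runs can be coupled until the first mark. Since $\mathbb E_o\gamma_o(A_t)\le q_t$ along the null run, we get $N\bar q\ge\mathsf d>0.01$.

Also $\mathbb E_oH^2(P_o^Z,Q^Z)\ge\mathsf d^2$. Lemma E.2 therefore gives $NS/n\gtrsim1/L$. Together with (6), it also gives

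$$
S/n\gtrsim1/L\qquad\text{or}\qquad N(S/n)^\lambda\bar q^{\,\zeta(\lambda)}\gtrsim1/L .
$$

The first alternative implies the second, because $N\bar q^{\,\zeta(\lambda)}\ge N\bar q>0.01$ and $(S/n)^\lambda\ge\min\{1,S/n\}$. As $\bar q\le64Lq$, both (3) and (4) hold for small $c$. This contradiction proves the claim.

Now apply Lemma F.1(b) to the true and planted runs, with $\epsilon=10^{-4}$ and the functions $\xi_t$ of Lemma E.1. The sum $\sum_t\xi_t(M_t,o)$ is a function of $(Z,o)$. Under the null run its mean is at most $10NR/n$. By Markov's inequality and (6),

$$
\mathbb E_o\mathrm{TV}(P_o^*,P_o)\le\mathsf d+\frac{10NR}{n\epsilon}+0.06\le0.08,
$$

where the distance is between the laws of the state sequences.

Hence in the true run, $(o,U_N)$ is within total variation $0.09$ of a law under which $o\sim\gamma$ is independent of $U_N$. Under that law, positive and negative test inputs have the same distribution given $U_N$. So the error is at least $0.5-0.09>1/4$. ∎

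**Proof of Theorem 4.4.** The upper bounds follow from Theorems 4.1 and 4.2, with the algorithm cut off at the stated sample size. For dense learners, (3) gives $\mathcal C\ge NnS\gtrsim n^2/L$. This proves (a).

If $N\ge cn/(RL^2)$, then $\mathcal C\ge NnR\ge n^{2-o(1)}$. We may therefore assume that, for every admissible $\lambda$,

$$
N\ge n^{-o(1)}(n/S)^\lambda q^{-\zeta(\lambda)}. \tag{7}
$$

Both $\lambda=\theta$ and $\lambda=1/2$ are admissible and satisfy $\zeta(\lambda)\ge\lambda$. For either value,

$$
\mathcal C\ge N(nk)^{1-\lambda}(lS)^\lambda
\ge n^{-o(1)}\Big(\frac{n^2}{klS}\Big)^\lambda(nk)^{1-\lambda}(lS)^\lambda
=n^{1+\lambda-o(1)}k^{1-2\lambda}.
$$

This proves (b) and (d).

For (c), pass to any subsequence on which $N=n^{\nu+o(1)}$, $l=n^{1-b+o(1)}$ and $S=n^{s+o(1)}$. Optimality and (2) give $\nu\le\theta$ and $\nu\le\theta-(s-b)$. Inequality (7) at $\lambda=\theta$ gives $\nu\ge\theta-\theta(s-b)$. As $0<\theta<1$, these force $s=b$ and $\nu=\theta$.

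Now (7) says that $\lambda(1-b)+b\zeta(\lambda)\le\theta$ for all admissible $\lambda$. Equality holds at the interior point $\lambda=\theta$, so the derivative vanishes there. By (5), this reads $1-b/\beta=0$. ∎

## D. Lemmas Used to Prove Theorems 4.1 and 4.2

Here $d=\lceil L^4\rceil$ and $n$ is large. Let $\varepsilon=C_0\sqrt{L/d}$ for a large constant $C_0$, so that $\varepsilon L\to0$. Fix $o$ with $|\|o\|^2-d|\le\varepsilon d/2$. In both theorems, $B\le n$ and $m\le Bl\le4n$.

A patch $z$ *activates* $v$ if $\langle v,z\rangle>\tau$. With $c_i=1/(1+e^{y_if(x_i)})>0$, the negative gradients of the summed logistic loss are

$$
\frac1{md}\sum_iy_ic_i\sum_{j\in J}G_j\,\mathbf 1\{\langle v_r,x_i^{(j)}\rangle>\tau\}\,x_i^{(j)}\quad\text{for }v_r, \tag{8}
$$

$$
\sum_iy_ic_i\sum_{j,j'\in J}G_jG_{j'}\,h(x_i^{(j)})\,\big(x_i^{(j)}-x_i^{(j')}\big)\quad\text{for }w. \tag{9}
$$

Here $J$ and $G$ are those of sample $i$.

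A round is *typical* if the following hold.

1. Every patch has $|\|z\|^2-d|\le\varepsilon d$. Moreover, $\langle z,o\rangle$ is within $\varepsilon d$ of $\sqrt\rho\,d$ for needles, and within $\varepsilon d$ of $0$ for background patches.
2. Every needle $z$ and background patch $z'$ satisfy $|\langle z,z'\rangle|\le\varepsilon d$.
3. No background patch of the second batch activates a neuron.

These are $O(n^3)$ conditions, and each fails with probability at most $n^{-8}$. For the first two kinds this is Gaussian concentration. For the third, after Step 2 the neurons have norm at most one and are independent of the second batch, and $\bar\Phi(\tau)\le n^{-8}$. So a round is typical with probability $1-O(n^{-5})$.

Call a unit vector $v$ *aligned* if $\langle v,o\rangle\ge\sqrt{\rho d}/4$. We use two facts.

**(F1)** Under condition 1, take any nontrivial nonnegative combination of needles and of differences "needle minus background". Its normalization is aligned. Indeed, each of these vectors has inner product at least $(\sqrt\rho-2\varepsilon)d$ with $o$ and norm at most $2\sqrt{(1+\varepsilon)d}$. So the normalized combination has inner product at least $\sqrt{\rho d}/3$ with $o$.

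**(F2)** For an aligned $v$ and a fresh needle $z$, we have $\langle v,z\rangle\ge\rho\sqrt d/4-\tau\ge\tau+1$, except with probability $n^{-8}$.

**Lemma D.1.** If Algorithm 1 stops in a typical round, the test guarantees of Theorems 4.1 and 4.2 hold.

*Proof.* In the second batch only needles activate neurons, and needles occur only when $y_i=+1$. By (8) and (F1), every final neuron is zero or aligned, and at least one is aligned. For pMoE we have $l\ge2$, so (9) and (F1) show that the final $w$ is aligned.

Consider a test input. Except with probability $O(mn\cdot n^{-8})=O(n^{-6})$, all background patches have inner product at most $\tau$ with $w$ and with all neurons, and (F2) applies to the needle if there is one. The needle is then routed, ranked first in the case of pMoE, and activates a neuron. So $f>0$ on positive inputs and $f=0$ on negative ones. ∎

**Lemma D.2.** Each round stops with probability at least $n^{-\alpha^2-o(1)}\,m/(Bl)$.

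*Proof.* *Routing.* We first show that, with probability at least $n^{-\alpha^2-o(1)}$, both batches contain a routed needle. For the CNN this probability is $1/4$.

For pMoE, write $w=g/\|g\|$ with $g\sim\gamma$. Since $\|g\|^2\le(1+\varepsilon)d$ except with probability $n^{-8}$,

$$
\mathbb P\big[\langle w,o\rangle\ge\alpha\sqrt{2L}\big]\ge\bar\Phi\big((1+2\varepsilon)\alpha\sqrt{2L}\big)-n^{-8}=n^{-\alpha^2-o(1)} .
$$

Fix such a $w$. A needle has score $\sqrt\rho\langle w,o\rangle+\sqrt{1-\rho}\,g'$ with $g'\sim\mathcal N(0,1)$. By (5), this is at least $\sqrt{2\beta L}$ whenever $g'\ge\sqrt{2\eta L}$. That event has probability $n^{-\eta-o(1)}$.

The expected number of background scores above $\sqrt{2\beta L}$ in one sample is at most $n^{1-\beta}/2\le l/2$. So, independently and with probability at least $1/2$, there are fewer than $l$ of them. Since $B\ge n^\eta$, each batch contains a routed needle with probability $n^{-o(1)}$. The two batches are independent given $w$.

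*Copying a needle.* Fix $w$ and two such batches that satisfy conditions 1 and 2. Let $z^*$ be a routed needle of the first batch. Call an initial neuron *clean* if $z^*$ activates it and no routed background patch of that batch does.

For a neuron $v$, put $g_z=\langle v,z\rangle/(\sigma\|z\|)$. This is a standard Gaussian, and $z$ activates $v$ when $g_z$ exceeds a threshold in $t_0(1\pm\varepsilon)$. We have $1\le t_0=O(\sqrt L)$, so $\varepsilon t_0^2\to0$ and $\bar\Phi(t_0(1+O(\varepsilon)))=(1+o(1))\bar\Phi(t_0)$. Also $\bar\Phi(t_0+1)\le e^{-3/2}\bar\Phi(t_0)$. Thus

$$
\mathbb P\big[(1+\varepsilon)t_0<g_{z^*}\le t_0+1\big]\ge\tfrac12\bar\Phi(t_0)=\frac1{16Bl}.
$$

For a background patch $z$, the correlation between $g_z$ and $g_{z^*}$ is at most $2\varepsilon$ in absolute value. Given $g_{z^*}$ in the range above, $z$ therefore activates $v$ with probability at most $(1+o(1))/(8Bl)$. By a union bound over at most $Bl$ routed patches, $v$ is clean with probability at least $1/(32Bl)$.

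The neurons are independent and $m\le Bl$, so some neuron is clean with probability $\gtrsim m/(Bl)$. By (8) and (F1), it is aligned after Step 2.

*Stopping.* By (F2), the probability that some aligned neuron has inner product below $\tau+1$ with some needle of the second batch is at most $mBn^{-8}$. Outside this event the round stops. All excluded events have total probability $O(n^{-5})$, which is negligible against the stated bound. ∎

**Precision.** Round all stored numbers to multiples of $n^{-C_1}$, toward zero, for a large constant $C_1$. Except with probability $O(n^{-5})$ per round, two things hold.

First, rounding the initialization changes no selection and no activation in the first batch, and no selection in the second. This is because the relevant Gaussian variables have bounded densities.

Second, $0\le h\le1$ and all training scores are $O(\tau)$. Hence $c_i\ge1/4$ and $G_j\ge n^{-2}$. Every gradient to which we applied (F1) then has norm at least $n^{-O(1)}$; for (9), this uses the margin $\tau+1$ in the stopping rule.

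The gap between $1/3$ and $1/4$ in (F1) absorbs the rounding errors. So $O(\log n)$ bits per weight suffice.

## E. Lemmas Used to Prove Theorem 4.3

**Lemma E.1 (True versus planted run).** There are functions $\xi_t(M,o)\ge0$ such that $\mathbb E_o\xi_t(M,o)\le10R/n$ for every fixed $M$, and

$$
H^2\big(P_o^*(U_t\in\cdot\mid U_{t-1}),\,P_o(U_t\in\cdot\mid U_{t-1})\big)\le\xi_t(M_t,o).
$$

*Proof.* The update depends on the input only through its *view*, which consists of the selected patches, their positions, and $D_t$. Let $\xi_t$ be the squared Hellinger distance between the two laws of the view. It depends only on $(M_t,o)$, and it is zero if $A_t=\mathbb R^d$.

Otherwise let $a=\gamma(A_t)\le1/2$. Define an intermediate input by resampling, in place, every patch of the true input that lies outside $A_t$, using $\gamma(\cdot\mid A_t^c)$. By exchangeability, it has the law produced by a simulated step on the true input.

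*Intermediate versus planted.* These differ only when the needle is in $A_t$. The number of kept background patches is then $\mathrm{Bin}(n-1,a)$ in the first and $\mathrm{Bin}(n-2,a)$ in the second. The likelihood ratio at $j$ is $\frac{n-1-j}{(n-1)(1-a)}$. Hence

$$
H^2\le\chi^2=\frac{a}{(n-1)(1-a)}\le\frac2n .
$$

*True versus intermediate.* Condition on the kept patches, their positions, and whether the needle is kept. If it is kept, the two laws agree.

Suppose it is not kept. The kept patches then come from $n-1$ independent draws from $\gamma$, and there are $r\sim1+\mathrm{Bin}(n-1,1-a)$ other positions. In the intermediate input these hold independent draws from $\gamma(\cdot\mid A_t^c)$. In the true input, a uniformly chosen one of them holds the needle instead.

The number of background patches in each quantile set has mean $16l_tL$. By Chernoff's bound, all $k\le n$ quantile sets contain at least $l_t$ of them, except with probability $kn^{-2}\le1/n$. In that case the kept patches determine the selection, and only $D_t$ can differ.

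Apply convexity, average over $o$ using $\mathbb E_o\gamma_o=\gamma$, and apply Lemma F.2 to $D_t$. The averaged squared distance is at most

$$
(1-a)\,\mathbb E[R/r]+2/n\le3R/n,
$$

because $\mathbb E[1/r]\le1/(n(1-a))$. The triangle inequality now gives $\mathbb E_o\xi_t\le2(2/n+3R/n)\le10R/n$. ∎

**Lemma E.2 (Planted versus null run).** For every admissible $\lambda$,

$$
\mathbb E_oH^2(P_o^Z,Q^Z)\lesssim\log(2N)\left[\frac{S+NR}{n}+N\min\Big\{\frac Sn,\ \Big(\frac Sn\Big)^\lambda\bar q^{\,\zeta(\lambda)}\Big\}\right].
$$

*Proof.* **Step 1 (Cutting at the marks).** Fix $o$. Add marks to the null run: given the run, mark each time $t$ independently with probability $\gamma_o(A_t)$. These marks do not affect the states.

In either run, for a marked time $s$, let $s^+$ be the next marked time, or $N+1$ if there is none. Define the block

$$
W_s=\big(s^+,\ M_{s+1},\dots,M_{\min(s^+,N)},\ U_{s^+-1}\big).
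$$

Define an initial block $W_0$ in the same way. It has the same law in both runs. The sequence of blocks determines $Z$.

The blocks preceding a mark $s$ determine $s$ and $U_{s-1}$. Given them, write $Q_s$ for the null run started from $U_{s-1}$. Write $Q_s^x$ for the same run with $X_{s,1}=x$.

In the null run, the next block has its law under $Q_s$. In the planted run, it has its law under $Q_s^x$, averaged over $x\sim\gamma_o(\cdot\mid A_s)$. This is because no further replacement occurs before time $s^+$.

Given $U_{s-1}$, time $s$ is marked with probability $\gamma_o(A_s)$. Lemma F.1(a) and convexity therefore give

$$
H^2(P_o^Z,Q^Z)\le8\sum_{s=1}^N\mathbb E_Q\int_{A_s}H^2\big(Q_s^x(W_s\in\cdot),\,Q_s(W_s\in\cdot)\big)\,\gamma_o(dx). \tag{10}
$$

**Step 2 (Splitting by the waiting time).** Fix $s$ and $U_{s-1}$. Let $\kappa_s(x)$ be the squared Hellinger distance between the laws of $(M_{s+1},\dots,M_N,U_N)$ under $Q_s^x$ and $Q_s$. It does not depend on $o$.

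The integrand in (10) is a sum over the values of $W_s$. By data processing, the values with $s^+=N+1$ contribute at most $\kappa_s(x)$.

For each $b\in\{1,2,4,\dots\}$ with $s+b\le N$, consider the values with $s^+\in I:=[s+b,s+2b)\cap[N]$. Put

$$
Y=(M_{s+1},\dots,M_{\max I}),\qquad V=U_{s+b-1},\qquad \phi=\frac1b\sum_{t\in I}\mathbf 1_{A_t}.
$$

Given the run, the probability that $s^+\in I$ is a function $\omega(Y,o)$, and

$$
\omega(Y,o)\le\min\{1,\ b\,T\phi(o)\}. \tag{11}
$$

On this event, $s^+-1\ge s+b-1$. By the Markov property at time $s+b-1$, the law of $W_s$ given $(Y,V)$ and this event is the same under $Q_s^x$ and $Q_s$. By data processing, these values of $W_s$ contribute at most $\sum_y\omega(y,o)\,e(x,y)$, where

$$
e(x,y)=\sum_v\Big(\sqrt{Q_s^x(Y=y,V=v)}-\sqrt{Q_s(Y=y,V=v)}\Big)^2 .
$$

Write $\pi(y)=Q_s(Y=y)$ and $\pi^x(y)=Q_s^x(Y=y)$. Let

$$
g_y(x)=\mathbf 1_{A_s}(x)\min\Big\{1,\frac{e(x,y)}{5\pi(y)}\Big\},
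$$

with $g_y=0$ if $\pi(y)=0$. We claim that for $x\in A_s$,

$$
e(x,y)\le5\pi(y)g_y(x)+5\big(\sqrt{\pi^x(y)}-\sqrt{\pi(y)}\big)^2 .
$$

This is clear if $e\le5\pi$. Otherwise $e\le\pi^x+\pi$ forces $\pi^x>4\pi$, and then $\pi^x+\pi\le5(\sqrt{\pi^x}-\sqrt\pi)^2$.

The last term sums over $y$ to at most $5\kappa_s(x)$. Substituting in (10) and averaging over $o$ gives

$$
\mathbb E_oH^2(P_o^Z,Q^Z)\lesssim\log(2N)\sum_s\mathbb E_Q\!\int\!\kappa_s\,d\gamma+\sum_b\sum_{s\le N-b}\Gamma_{s,b},
\qquad
\Gamma_{s,b}=\mathbb E_Q\,\mathbb E_o\big[\omega(Y,o)\,Tg_Y(o)\big]. \tag{12}
$$

The functions $\phi$ and $g_Y$ take values in $[0,1]$. They are determined by the null run, so they are independent of $o$.

**Step 3 (What can be remembered).** Let $\mathcal F_s$ be the history of lists and states of the null run through time $s$. For any finite-valued random variable $\Xi$, the quantity $I(X_s;\Xi\mid\mathcal F_{s-1})$ is at most the drop in the conditional entropy of $\Xi$ from $\mathcal F_{s-1}$ to $\mathcal F_s$. Telescoping gives

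$$
\sum_sI(X_s;\Xi\mid\mathcal F_{s-1})\le\mathrm{Ent}(\Xi). \tag{13}
$$

The simulated step is symmetric in the $n_s\ge n-1$ entries of $X_s$. Lemma F.2 and (13) with $\Xi=Z$ therefore give

$$
\sum_s\mathbb E_Q\int\kappa_s\,d\gamma\le\frac{S+NR}{n-1}. \tag{14}
$$

Now fix $b$. Let $\delta_s=\int g_Y\,d\gamma$ for $s\le N-b$, and $\delta_s=0$ otherwise. Then $\delta_s\le q_s$. By the definition of $g_Y$ and Lemma F.2,

$$
\mathbb E_Q\delta_s\le\frac15\,\mathbb E_Q\int\sum_ye(x,y)\,\gamma(dx)\le\frac1n\,I\big(X_s;(Y,V)\mid\mathcal F_{s-1}\big).
$$

Split time into groups $\mathcal G=(r,r+b]$, with $r$ a multiple of $b$. Any group containing some $s\le N-b$ has $r+b\le N$, so there are at most $N/b$ such groups.

For such a group, let $\Xi=(M_{r+1},\dots,M_{r+b},U_{r+b})$. Every $s\in\mathcal G$ satisfies $s\le r+b\le s+b-1$. Hence $(Y,V)$ is independent of $X_s$ given $\Xi$ and $\mathcal F_{s-1}$. Data processing and (13) yield

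$$
\sum_{s\in\mathcal G}\mathbb E_Q\delta_s\le\frac{S+bR}{n}. \tag{15}
$$

**Step 4 (Hypercontractivity).** Since $\omega\le1$, we have $\Gamma_{s,b}\le\mathbb E_Q\delta_s$. So

$$
\sum_{s\in\mathcal G}\Gamma_{s,b}\le\frac{S+bR}n. \tag{16}
$$

Summing over groups and using $R\le S$ gives

$$
\sum_s\Gamma_{s,b}\le2NS/n. \tag{17}
$$

For the other bound, write $p=1+\rho\lambda$ and $\zeta=\zeta(\lambda)$, and let

$$
q_{\mathcal G}=\frac1b\sum_{t\in(r,r+3b]\cap[N]}q_t .
$$

This number bounds $\int\phi\,d\gamma$ for each $s\in\mathcal G$. It also bounds the average of $q_s$ over $\mathcal G$.

By (11), $\omega\le(b\,T\phi)^\lambda$. Admissibility says that $1/p\ge\lambda$. Lemma F.3 and $\delta_s\le q_s$ then give

$$
\mathbb E_o[\omega\,Tg_Y]\le b^\lambda q_{\mathcal G}^{\lambda/p}\delta_s^{1/p}\le b^\lambda q_{\mathcal G}^{\lambda/p}\,q_s^{1/p-\lambda}\,\delta_s^\lambda .
$$

The map $(u,\delta)\mapsto u^{1/p-\lambda}\delta^\lambda$ is concave, since its exponents are nonnegative and sum to at most one. Jensen's inequality over $s\in\mathcal G$ and over $Q$, together with (15), gives

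$$
\sum_{s\in\mathcal G}\Gamma_{s,b}\le b\,q_{\mathcal G}^{\zeta}\Big(\frac{S+bR}n\Big)^\lambda. \tag{18}
$$

If $bR\ge S$, summing (16) over groups gives at most $2NR/n$. If $bR<S$, we use (18). We have $\sum_{\mathcal G}b\le N$ and $\sum_{\mathcal G}b\,q_{\mathcal G}\le3N\bar q$, so Hölder's inequality gives $\sum_{\mathcal G}b\,q_{\mathcal G}^\zeta\le N(3\bar q)^\zeta$. In both cases,

$$
\sum_s\Gamma_{s,b}\le\frac{2NR}n+6N\Big(\frac Sn\Big)^\lambda\bar q^{\,\zeta}. \tag{19}
$$

There are $O(\log 2N)$ values of $b$. Inserting (14), (17) and (19) in (12) proves the lemma. ∎

## F. Auxiliary Lemmas

Part (a) of the next lemma is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma F.1.** Let $P,Q$ be laws of a finite sequence of finite-valued random variables. Let $P_i,Q_i$ be the conditional laws of the $i$-th variable given the past.

(a) $H^2(P,Q)\le8\,\mathbb E_Q\sum_iH^2(P_i,Q_i)$.

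(b) If $H^2(P_i,Q_i)\le\xi_i$ for functions $\xi_i$ of the past, then for every $\epsilon>0$,

$$
\mathrm{TV}(P,Q)\le Q\Big[\sum_i\xi_i>\epsilon\Big]+6\sqrt\epsilon .
$$

*Proof.* (a) By continuity we may assume that all conditional probabilities are positive. Let $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$, so that $H^2\le\Delta\le2H^2$. We have $\Delta(P,Q)=\mathbb E_QF(P/Q)$, where $F(u)=u-3+4/(1+u)$.

Let $u$ be the likelihood ratio of the past, and let $r=P_i/Q_i$. Since $\mathbb E_{Q_i}r=1$,

$$
\mathbb E_{Q_i}F(ur)-F(u)=4\,\mathbb E_{Q_i}\frac{u^2(r-1)^2}{(1+u)^2(1+ur)}\le4\,\mathbb E_{Q_i}\frac{(r-1)^2}{1+r}=4\Delta(P_i,Q_i).
$$

The inequality uses $u^2(1+r)\le(1+u)^2(1+ur)$. Take expectations and sum over $i$, starting from $F(1)=0$.

(b) Let $P'$ use $P_i$ as long as $\xi_1+\dots+\xi_i\le\epsilon$, and $Q_i$ afterwards. By (a), $\mathrm{TV}(P',Q)\le\sqrt{8\epsilon}$. Coupling $P$ and $P'$ until the switch gives

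$$
\mathrm{TV}(P,P')\le P'\Big[\sum_i\xi_i>\epsilon\Big]\le Q\Big[\sum_i\xi_i>\epsilon\Big]+\sqrt{8\epsilon}.
$$

The triangle inequality finishes the proof. ∎

**Lemma F.2.** Let $X=(X_1,\dots,X_r)$ have independent entries with law $\mu$, and let $\Xi$ be a finite-valued randomized function of $X$. Then

$$
\frac1r\sum_{j=1}^r\int H^2\big(\mathrm{Law}(\Xi\mid X_j=x),\,\mathrm{Law}(\Xi)\big)\,\mu(dx)\le\frac{I(X;\Xi)}r .
$$

*Proof.* Since $H^2\le\mathrm{KL}$, the $j$-th integral is at most $I(X_j;\Xi)$. Independence gives $\sum_jI(X_j;\Xi)\le I(X;\Xi)$. ∎

**Lemma F.3.** Let $\phi,g:\mathbb R^d\to[0,1]$ have $\gamma$-means $a$ and $\delta$. For every $\lambda>0$,

$$
\mathbb E_o\big[(T\phi)^\lambda\,Tg\big]\le(a^\lambda\delta)^{1/(1+\rho\lambda)}.
$$

*Proof.* Nelson's (1973) hypercontractive inequality, for the Gaussian noise operator with correlation $\sqrt\rho$, states that $\|Tg\|_{L^{1+\lambda}(\gamma)}\le\|g\|_{L^{1+\rho\lambda}(\gamma)}$. As $0\le g\le1$, the right side is at most $\delta^{1/(1+\rho\lambda)}$. The same holds for $\phi$, with $a$ in place of $\delta$. By Hölder's inequality, the expectation is at most $\|T\phi\|_{1+\lambda}^\lambda\|Tg\|_{1+\lambda}$. ∎

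## G. Extension to One Pattern per Class

Suppose that every input contains a needle from $\gamma_{o_y}$, where $o_+$ and $o_-$ are independent draws from $\gamma$. Theorems 4.3 and 4.4 remain true.

**Lower bound.** Fix $o_-$, so that the learner can generate negative samples itself. If (3) or (4) fails, the proof of Theorem 4.3 places $(o_+,U_N)$ within total variation $0.09$ of a product law with first marginal $\gamma$. This remains true after averaging over $o_-$. Hence $(o_+,U_N)$ is within $0.18$ of the product of its own marginals, and likewise for $o_-$.

For each $y$, the probability of predicting $y$ on class $y$ therefore exceeds the probability of predicting $y$ on pure background by at most $0.18$. The two background probabilities sum to one, so the accuracy is at most $0.68<3/4$.

**Upper bound.** Train two copies $f_+$ and $f_-$ of (1) by Algorithm 1. Each uses only the samples of its own class and treats them as positive. The proofs in Appendix D apply unchanged to all-positive batches.

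Averaged over the patterns, the needle of the other class has law $\gamma$ and is independent of the copy in question, so it acts as a background patch. Thus $\mathrm{sign}(f_+-f_-)$ has error $o(1)$. This network has $k=2$ experts, and its compute is larger by only a constant factor.
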